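\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\def\dbE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\dW{\dot W}
\def\bU{\overline U}
\def\tG{\widetilde G}

\title{The Least Decentralized Nash Error in Mean Field LQG Games\\ for Stochastic Integral Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
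We study the mean field linear-quadratic-Gaussian (LQG) game with Volterra dynamics for which Huang, Li and Wang obtained an $O(N^{-1/2})$-Nash equilibrium under smallness conditions. Let $\epsilon_N^*$ be the infimum of the Nash error over all strategies, linear or not, in which each player observes only her own state. Deviations may use full information, and the control processes of the other players are held fixed. There are three main results. First, under a nonresonance condition on the consistency equation and structural conditions on the kernels, we determine $\lim N\epsilon_N^*\in[0,\infty]$. The structural conditions hold for nondegenerate differential and delay equations, and for all square integrable convolution kernels whose noise acts without delay. The limit depends on a \emph{lag}, the time for which a player's noise masks the actions of the population. Second, if this lag is zero, then $\epsilon_N^*=0$ for every sufficiently large fixed $N$. For power kernels without delay, the lag is zero exactly when the order of the noise kernel exceeds the sum of the orders of the control and interaction kernels. Third, for such power kernels and players who track the population average, an arbitrarily small error is possible for every $N\ge2$ even when the feedback rules of the other players react to the deviation.
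\end{abstract}

\section{Introduction}

In many large population models from economics and engineering, an agent sees her own state and little else. Mean field game theory \cite{HCM,LL} supplies strategies suited to this situation. Their quality is measured by the Nash error $\epsilon$, the largest gain available to one fully informed agent who deviates.

For linear-quadratic-Gaussian (LQG) games with Volterra dynamics, this question was first studied by Huang, Li and Wang \cite{HLW}. Their main result \cite[Theorem 3.4]{HLW} gives $\epsilon=O(N^{-1/2})$ for bounded continuous kernels, under smallness conditions and unique solvability of the Nash certainty equivalence (NCE) equation. Abi Jaber, Neuman and Vo\ss\ \cite{ANV} solved a broad class of functional games with nonnegative definite kernels by operator resolvents. Fontana, Martini and Pham \cite{FMP} treated completely monotone kernels with multiplicative noise, and Fontana \cite{Fo} treated nonlinear Volterra games. Both obtain the rate $N^{-1/2}$. For differential systems, Huang and Yang \cite{HY} reached $O(1/N)$. Wang, Zhang, Fu and Liang \cite{WZFL} obtained exact equilibria when the deviations are also required to be decentralized. To our knowledge, the least error that own-state strategies can achieve against fully informed deviations has not been determined for integral systems.

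We consider this problem for the model of \cite{HLW}, with states
\begin{align}\label{state}
x_i(t)={}&\varphi(t)+\int_0^tb(t,s)x_i(s)ds+\int_0^tf(t,s)x^N(s)ds\nonumber\\
&+\int_0^tc(t,s)u_i(s)ds+\int_0^t\sigma(t,s)dW_i(s)
\end{align}
and costs
\begin{equation}\label{cost}
\cJ_i(u_i,u_{-i})=\dbE\int_0^T\big[(x_i(t)-\gamma x^N(t)-\eta)^2+Ru_i(t)^2\big]dt .
\end{equation}
Here $x^N$ is the average state, and $R>0$, $\gamma$, $\eta$ are constants. We use the equilibrium notion of \cite[Definition 3.1]{HLW}, which holds the other players' control processes fixed. Let $\epsilon_N^*$ be the infimum of the error over own-state strategies. Our results are as follows.

Firstly, as a preliminary step, the optimal controls of the limit problem have error $O(1/N)$ whenever the kernels are square integrable and the NCE equation has a solution (Theorem \ref{th:rate}). No smallness is needed. These controls are functions of the player's own noise.

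Secondly, under a nonresonance condition (H2) and structural conditions (H3)--(H4), $N\epsilon_N^*$ converges to the value $\kappa\in[0,\infty]$ of an explicit deterministic quadratic problem. This is our main result (Theorem \ref{th:main}). The lower bound covers nonlinear and asymmetric strategies, and symmetric affine rules achieve the limit. The constraints of the quadratic problem are governed by a lag $h\in[0,T]$. On time windows longer than $h$, the players can communicate through the term $fx^N$ at arbitrarily small cost.

Thirdly, under the same assumptions, if $h=0$ then $\epsilon_N^*=0$ for all large $N$. Thus the order $1/N$ is not a barrier for integral systems. For example, take
\[
b=0,\qquad f=c=1,\qquad \gamma=1,\qquad \sigma(t,s)=(t-s)^p,\quad p\ge0 .
\]
Then $\epsilon_N^*\sim\kappa/N$ with $0<\kappa<\infty$ if $p\le1$, while $\epsilon_N^*=0$ for all large $N$ if $p>1$ (Theorem \ref{th:power}).

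Fourthly, we consider the notion used in \cite{FMP,HY}, where the other players keep their feedback rules. A deviator can then send false signals. For $\gamma=1$ and power kernels with zero lag, we construct own-state rules whose error in this sense is arbitrarily small for every $N\ge2$ (Theorem \ref{th:feedback}).

Several ideas come from earlier work. The operator form of the first order conditions is close to \cite{ANV}. Signaling through controls goes back to Witsenhausen \cite{Wi}. Bismut \cite{Bi} and Sandell and Athans \cite{SA} encoded data in small perturbations of controls that are observed without noise; see \cite{GS,CG} for later work on implicit communication. Letting an additive channel compute a sum is the idea of \cite{NG}. Lemma \ref{le:info} uses the entropy argument behind the Bou\'e--Dupuis formula \cite{BD}. The quadratically priced messages of Section 4.3 are in the spirit of Groves and Ledyard \cite{GL}.

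Section 2 sets up the game. Section 3 derives the NCE equation and proves the main theorem. Section 4 treats special cases, and Section 5 records what remains open.

\section{Problem formulation}

Let $N\ge2$, and let $W_1,\dots,W_N$ be independent scalar Brownian motions with augmented filtration $(\cF_t)_{0\le t\le T}$. All $\sigma$-fields are completed. A superscript $N$ denotes the average over the players, so $W^N=N^{-1}\sum_jW_j$. We assume throughout:

\medskip\noindent
{\bf(H1)} $\varphi\in L^2(0,T)$, and the deterministic kernels $b,f,c,\sigma$ are square integrable on $\{0<s<t<T\}$.
\medskip

Let $H=L^2(0,T)$, with norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. Let $H_{s,t}$ be the subspace of functions vanishing outside $(s,t)$, and $p_{s,t}$ the projection onto it. For a bounded operator $X$ put $X_{s,t}=p_{s,t}Xp_{s,t}$. We call $X$ \emph{causal} if $XH_{t,T}\subset H_{t,T}$ for all $t$, or equivalently $X^*H_{0,t}\subset H_{0,t}$ for all $t$. For causal operators, $(XY)_{s,t}=X_{s,t}Y_{s,t}$.

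We identify Hilbert--Schmidt operators with their kernels, and write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for their norm and inner product. Let $\cK$ be the space of those supported in $\{s<t\}$, and $\pi$ the orthogonal projection onto $\cK$. If $X\in\cK$, then $I-X$ is invertible and $(I-X)^{-1}-I\in\cK$ \cite[Chapter 9]{GLS}.

Controls belong to $\cL=L^2_{\cF}(0,T;\mathbb R)$, and a \emph{profile} is an $N$-tuple of controls. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega;H)$. The symbol $\|\cdot\|$ denotes mean square norms and operator norms. The orthogonal projection onto $\cL$ is $(\Pi u)(t)=\dbE[u(t)|\cF_t]$. Causal operators preserve $\cL$. For $a\in H$ and a Hilbert--Schmidt operator $V$, put
\[
W_i(a)=\int_0^Ta\,dW_i,\qquad (V\dW_i)(t)=\int_0^TV(t,s)dW_i(s).
\]
Then, for bounded $X$ and $\ell\in H$,
\begin{equation}\label{rules}
X(V\dW_i)=(XV)\dW_i,\qquad \Pi(V\dW_i)=(\pi V)\dW_i,\qquad \langle\ell,V\dW_i\rangle=W_i(V^*\ell).
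\end{equation}

Let $B,F,C,\Sigma\in\cK$ have kernels $b,f,c,\sigma$. Set $Z_i=\Sigma\dW_i$ and
\begin{gather*}
P=(I-B)^{-1},\qquad Q=(I-B-F)^{-1},\qquad D=(1-\gamma)Q-P,\\
K=PC,\qquad L=DC,\qquad G=FQ,\qquad \Gamma=GC .
\end{gather*}
For every profile, the unique solution of (\ref{state}) is given by
\[
x^N=Q(\varphi+Cu^N+Z^N),\qquad x_i-x^N=P\big(C(u_i-u^N)+Z_i-Z^N\big).
\]
Hence the tracking error $e_i=x_i-\gamma x^N-\eta$ is
\begin{equation}\label{err}
e_i=e_0+Ku_i+Lu^N+PZ_i+DZ^N,\qquad e_0=(1-\gamma)Q\varphi-\eta .
\end{equation}

\begin{definition}\label{de:dec}
A profile is \emph{decentralized} if there is a partition $0=t_0<\dots<t_n=T$ such that, for all $i$ and $k$, the restriction of $u_i$ to $(t_k,t_{k+1})$ is a measurable function of the restriction of $x_i$ to $(0,t_k)$.
\end{definition}

The partition is arbitrary. Its purpose is to exclude circular definitions of the closed loop. From her state and her control, player $i$ can compute
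\begin{equation}\label{obs}
y_i:=(I-B)x_i-Cu_i-\varphi-G\varphi=Z_i+GZ^N+\Gamma u^N .
\end{equation}
For a decentralized profile, induction on $k$ shows that $p_{0,t_k}x_i$ and $p_{0,t_k}y_i$ are functions of each other. In particular,
\begin{equation}\label{adapted}
p_{0,t}u_i\ \text{is a measurable function of}\ p_{0,t}y_i\quad\text{for all $i$ and $t$.}
\end{equation}
Our lower bound uses only (\ref{adapted}), so it also covers continuous time feedback with this property.

Write $w\otimes\ell$ for the operator $z\mapsto\langle\ell,z\rangle w$. Let $\cR$ be the linear span of all $w\otimes\ell$ with $\ell\in H_{0,t}$ and $w\in H_{t,T}$ for some $t$. It is dense in $\cK$. An \emph{affine rule} is a prescription
\begin{equation}\label{affine}
u_i=m+\Phi(y_i-\Gamma m),\quad 1\le i\le N,\qquad m\in H,\ \Phi\in\cR .
\end{equation}
Since $\Phi\Gamma\in\cK$, equations (\ref{obs}) and (\ref{affine}) determine a unique profile. This profile is decentralized: take a partition containing the finitely many times $t$ that occur in $\Phi$, and argue by induction on $k$.

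\section{NCE equation and asymptotic equilibrium analysis}

\subsection{NCE equation}

Define operators on $\cL$ by
\[
\cA=R+\Pi K^*K,\qquad \cM=R+\Pi K^*(K+L),\qquad \cA_N=R+\Pi(K+L/N)^*(K+L/N).
\]
Then $\cA,\cA_N\ge R$ and $\|\cA_N-\cA\|=O(1/N)$. By (\ref{rules}), these operators and their adjoints preserve each of the closed subspaces $H$, $\{V\dW_i:V\in\cK\}$ and $\{V\dW^N:V\in\cK\}$. We use the same letters for the induced operators on $\cK$. For instance, $\cA V=RV+\pi(K^*KV)$.

Replace $x^N$ in (\ref{state})--(\ref{cost}) by $a\in H$. The resulting problem is strictly convex, with first order condition $Ru_i+\Pi K^*(x_i-\gamma a-\eta)=0$. Its solution is
\begin{equation}\label{limit}
\overline u_i=\overline m+\bU\dW_i,\qquad \bU=-\cA^{-1}\pi(K^*P\Sigma),
\end{equation}
for some $\overline m\in H$. The consistency condition $\dbE x_i=a$ gives the NCE equation
\begin{equation}\label{nce}
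\big(R+K^*(K+L)\big)\overline m+K^*e_0=0,\qquad a=Q(\varphi+C\overline m).
\end{equation}
Eliminating $\overline m$ yields $a=P\varphi+PFa+R^{-1}KK^*((\gamma-1)a+\eta)$, which is the form used in \cite{HLW}. The main theorem needs unique solvability from every starting time.

\medskip\noindent
{\bf(H2)} For each $s\in[0,T)$, the operator $M(s)=R+(K^*(K+L))_{s,T}$ is injective on $H$.
\medskip

This nonresonance condition is analogous to the Riccati solvability condition of \cite{HZ}. By the Fredholm alternative, it implies that (\ref{nce}) has a unique solution. Since $K+L=(1-\gamma)QC$, it holds for all kernels, $R$ and $T$ if $\gamma=1$. It also holds if $f=0$ and $\gamma\le1$, or if $|1-\gamma|\,\|K\|\,\|QC\|<R$.

\subsection{Asymptotic equilibrium analysis}

\begin{definition}\label{de:nash}
The \emph{Nash error} of a profile $u$ is
\[
\cE(u)=\max_{1\le i\le N}\Big[\cJ_i(u_i,u_{-i})-\inf_{v\in\cL}\cJ_i(v,u_{-i})\Big].
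\]
We denote by $\epsilon_N^*$ the infimum of $\cE(u)$ over all decentralized profiles.
\end{definition}

Thus $u$ is an $\epsilon$-Nash equilibrium in the sense of \cite{HLW} if and only if $\cE(u)\le\epsilon$. Put
\begin{equation}\label{q}
S=C\bU+\Sigma,\qquad \rho=\pi(K^*DS),\qquad q(V)=\big\langle\cM V+\rho,\ \cA^{-1}(\cM V+\rho)\big\rangle_2,\quad V\in\cK .
\end{equation}

\begin{lemma}\label{le:grad}
Let $g_i=Ru_i+\Pi(K+L/N)^*e_i$. Then $\cE(u)=\max_i(g_i,\cA_N^{-1}g_i)$. In particular, $\cE$ is continuous. If $\overline m$ solves (\ref{nce}) and $d_i=u_i-\overline u_i$, then
\begin{align}
e_i&=e_0+(K+L)\overline m+PS\dW_i+DS\dW^N+Kd_i+Ld^N,\label{e2}\\
g_i&=\rho\dW^N+\cA(d_i-d^N)+\cM d^N+N^{-1}\Pi L^*e_i .\label{g2}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{err}), replacing $u_i$ by $u_i+v$ changes $\cJ_i$ by $2(g_i,v)+(v,\cA_Nv)$. Minimizing over $v$ gives the first claim. Formula (\ref{e2}) is a rewriting of (\ref{err}). Insert it into $g_i$, and use (\ref{nce}) and $R\bU+\pi(K^*PS)=0$, to get (\ref{g2}).
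\end{proof}

\begin{theorem}\label{th:rate}
Suppose (H1) holds and (\ref{nce}) has a solution. For each $V\in\cK$, the profile $u_i^V=\overline u_i+V\dW^N$ satisfies
\[
\cE(u^V)=\frac{q(V)}N+O(N^{-2}).
\]
In particular, the controls (\ref{limit}) form an $O(1/N)$-Nash equilibrium.
\end{theorem}
\begin{proof}
By (\ref{e2}) and (\ref{g2}),
\[
g_i=(\cM V+\rho)\dW^N+N^{-1}(z+X_1\dW_i+X_2\dW^N),
\]
where $z\in H$ and $X_1,X_2\in\cK$ do not depend on $N$. For $X,X'\in\cK$ we have $(X\dW^N,z)=0$ and
\[
(X\dW^N,X'\dW_i)=(X\dW^N,X'\dW^N)=N^{-1}\langle X,X'\rangle_2 .
\]
Expand $(g_i,\cA_N^{-1}g_i)$ and use $\|\cA_N^{-1}-\cA^{-1}\|=O(1/N)$.
\end{proof}

\begin{remark}
Under the assumptions of \cite{HLW}, the controls $\widehat u_i$ used there satisfy $\|\widehat u_i-\overline u_i\|^2=O(1/N)$, by Lemma 3.4 of that paper. So (\ref{g2}) gives $\cE(\widehat u)=O(1/N)$ as well. When $f\neq0$, however, player $i$ cannot in general compute $\overline u_i$ from $x_i$.
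\end{remark}

Call a profile \emph{Gaussian} if it has the form
\begin{equation}\label{gauss}
u_i=m+U\dW_i+V\dW^N,\qquad m\in H,\quad U,V\in\cK .
\end{equation}
For a profile $d$, put $\|d\|_N^2=N^{-1}\sum_i\|d_i\|^2$.

\begin{lemma}\label{le:stab}
Suppose (H2) holds. Then $\cM$ is invertible on $\cL$ and on $\cK$. There are constants $N_0$ and $c_1$ such that, for $N\ge N_0$, the game has a Gaussian Nash equilibrium and every profile satisfies
\[
\|u-\overline u\|_N^2\le c_1\big(\cE(u)+N^{-1}\big).
\]
\end{lemma}
\begin{proof}
Since $K^*(K+L)$ is Hilbert--Schmidt, $M(s)$ is norm continuous on $[0,T]$. It is invertible by (H2) and the Fredholm alternative. Hence $\sup_s\|M(s)^{-1}\|<\infty$.

By martingale representation, each $v\in\cL$ can be written as $v=\dbE v+\sum_j\int_0^Tk_j(s)dW_j(s)$, with $k_j$ progressive and $k_j(s)\in H_{s,T}$. Moreover, $\|v\|^2=|\dbE v|^2+\sum_j\dbE\int_0^T|k_j(s)|^2ds$. In this representation, $\cM$ applies $M(0)$ to $\dbE v$ and $M(s)$ to $k_j(s)$. So $\cM^{-1}$ exists, is bounded uniformly in $N$, and preserves $H$ and $\{V\dW^N:V\in\cK\}$.

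By Lemma \ref{le:grad}, $g=g^0+\cT d+\cT'd$. Here $g^0$ is Gaussian with $\|g^0\|_N=O(N^{-1/2})$, and
\[
(\cT d)_i=\cA(d_i-d^N)+\cM d^N,\qquad (\cT'd)_i=N^{-1}\Pi L^*(Kd_i+Ld^N).
\]
The inverse $(\cT^{-1}g)_i=\cA^{-1}(g_i-g^N)+\cM^{-1}g^N$ is uniformly bounded for $\|\cdot\|_N$, and $\|\cT'\|=O(1/N)$. For large $N$, a Neumann series therefore gives a uniformly bounded inverse of $\cT+\cT'$, which preserves the closed subspace of Gaussian profiles. Solving $g=0$ gives the equilibrium. The estimate follows from $\|g_i\|^2\le\|\cA_N\|\cE(u)$.
\end{proof}

\subsection{The least error of decentralized controls}

We now ask what player $i$ can learn from (\ref{obs}). Let $\cS=\{v\in H:\Gamma v\in\Sigma H\}$.

\medskip\noindent
{\bf(H3)} (a) For all $t$ and $g\in H$, if $\Sigma g=0$ on $(0,t)$ then $g=0$ on $(0,t)$.

\noindent\phantom{\bf(H3)} (b) $G\Sigma=\Sigma\tG$ for some $\tG\in\cK$.

\noindent\phantom{\bf(H3)} (c) $\cS\cap H_{t,T}$ is dense in $H_{t,T}$ for all $t$.
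\medskip

By (a), $\Sigma_{s,t}$ is injective on $H_{s,t}$. Hence $\Sigma_{s,t}^*$ has dense range in $H_{s,t}$.

A window $(s,t)$, with $0\le s<t\le T$, is \emph{masked} if $\Gamma_{s,t}H\subset\Sigma_{s,t}H$. This means that, within the window, the population can move $y_i$ only along Cameron--Martin directions of the noise $Z_i$. By the closed graph theorem, on a masked window there is a unique bounded operator $\Lambda^{s,t}$ on $H_{s,t}$ with
\[
\Gamma_{s,t}=\Sigma_{s,t}\Lambda^{s,t}.
\]
It is causal by (a).

\medskip\noindent
{\bf(H4)} There is $h\in[0,T]$, called the \emph{lag}, such that every window shorter than $h$ is masked and no window longer than $h$ is masked.
\medskip

Section 4 verifies (H3) and (H4) for the classes of kernels named in the abstract. Call a pair $U,V\in\cK$ \emph{compatible} if, on every masked window,
\begin{equation}\label{comp}
V_{s,t}=U_{s,t}\Theta^{s,t},\qquad\text{where}\quad \Theta^{s,t}=\tG_{s,t}+\Lambda^{s,t}(U+V)_{s,t}.
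\end{equation}
If $h=0$, every pair is compatible. With $\inf\emptyset=\infty$, define
\begin{equation}\label{kappa}
\cV=\{V\in\cK:(\bU,V)\text{ is compatible}\},\qquad \kappa=\inf_{V\in\cV}q(V).
\end{equation}
The set $\cV$ is closed and affine, and it does not depend on $N$.

The next two lemmas give the lower bound.

\begin{lemma}\label{le:info}
Let $W$ be a Brownian motion for a filtration $(\cG_r)_{s\le r\le t}$, and let $\beta$ be progressive and square integrable. Put $Y(r)=W(r)-W(s)+\int_s^r\beta$. Let $\cG'\subset\cG_s$ be a $\sigma$-field. Let $\xi$ be a centered Gaussian variable of variance at most one, which is $\cG_s$-measurable and independent of $\cG'$. Then
\[
\big\|\dbE[\xi\,|\,\cG'\vee\sigma(Y)]\big\|\le\|\beta\| .
\]
\end{lemma}
\begin{proof}
Write the conditional expectation as $\mu(Y)$, where $\mu$ is a $\cG'$-measurable random Borel functional. Let $\mu_k=\mu1_{\{|\mu|\le k\}}$. Let $\beta^n$ be $\beta$ switched off once $\int_s^r\beta^2$ reaches $n$, and let $Y^n$ be the corresponding process. Define
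\[
d\mathbb Q_n=\exp\Big(-\int_s^t\beta^ndW-\frac12\int_s^t(\beta^n)^2dr\Big)d\mathbb P .
\]
By Girsanov's theorem, $Y^n$ is independent of $\cG_s$ under $\mathbb Q_n$, and $\mathbb Q_n=\mathbb P$ on $\cG_s$. Therefore $\chi=\mu_k(Y^n)\xi-\frac12\mu_k(Y^n)^2$ satisfies $\dbE^{\mathbb Q_n}e^\chi\le1$. Jensen's inequality under $\mathbb P$ gives
\[
\dbE\chi\le-\dbE\log\frac{d\mathbb Q_n}{d\mathbb P}\le\frac12\|\beta\|^2 .
\]
Almost surely, $Y^n=Y$ for large $n$. By dominated convergence, $\dbE\chi\to\frac12\dbE\mu_k(Y)^2$. Now let $k\to\infty$.
\end{proof}

\begin{lemma}\label{le:lower}
Suppose (H2) and (H3)(a),(b) hold. For each $N$, let $u$ be a profile satisfying (\ref{adapted}). Then $\liminf_{N\to\infty}N\cE(u)\ge\kappa$.
\end{lemma}
\begin{proof}
We may assume that the lower limit is finite, and pass to a subsequence along which it is attained. By Lemma \ref{le:stab}, $d=u-\overline u$ satisfies $\|d\|_N=O(N^{-1/2})$.

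Let $V_N\dW^N$ be the orthogonal projection of $d^N$ onto $\{V\dW^N:V\in\cK\}$. Testing against $\pi(\ell\otimes a)\dW^N$ shows that
\begin{equation}\label{proj}
V_Na=N\,\dbE[d^NW^N(a)],\qquad a\in H .
\end{equation}
Since $\|V_N\|_2^2\le N\|d^N\|^2$ is bounded, we may assume that $V_N\rightharpoonup V$ weakly in $\cK$. Averaging (\ref{g2}) gives $g^N=\rho\dW^N+\cM d^N+O(1/N)$. By convexity, and then by projection,
\[
N\cE(u)\ge N(g^N,\cA_N^{-1}g^N)\ge q(V_N)-O(N^{-1/2}).
\]
As $q$ is weakly lower semicontinuous, it remains to show that $V\in\cV$.

Fix a masked window $(s,t)$ and define
\[
\beta=\tG_{s,t}\dW^N+\Lambda^{s,t}p_{s,t}(u^N-\overline m),\qquad Y_i(r)=W_i(r)-W_i(s)+\int_s^r\beta,\quad s\le r\le t .
\]
The process $\beta$ is adapted. Since $u^N-\overline m=\bU\dW^N+d^N$, we have $\|\beta\|=O(N^{-1/2})$. For $X\in\cK$, the variable $X_{s,t}\dot Y_i:=X_{s,t}\dW_i+X_{s,t}\beta$ is $\sigma(Y_i)$-measurable, as approximation by step kernels shows.

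By (\ref{obs}) and (H3)(b), the difference $p_{0,t}y_i-\Sigma_{s,t}\dot Y_i$ is $\cF_s$-measurable. So, by (\ref{adapted}), $p_{s,t}u_i$ is measurable for $\cF_s\vee\sigma(Y_i)$. The same is then true of
\[
\zeta_i:=p_{s,t}d_i-\bU_{s,t}\beta=p_{s,t}\big(u_i-\overline m-(\bU p_{0,s})\dW_i\big)-\bU_{s,t}\dot Y_i .
\]
Also, $\|\zeta\|_N=O(N^{-1/2})$.

Take unit vectors $a,\ell\in H_{s,t}$ and put $\xi_i=N^{-1/2}\sum_{j\ne i}W_j(a)$, so that $NW^N(a)=W_i(a)+\sqrt N\xi_i$. Apply Lemma \ref{le:info} with $W=W_i$, $\cG_r=\cF_r\vee\sigma(W_j:j\ne i)$ and $\cG'=\cF_s$. This gives
\[
\big|N\dbE[\langle\ell,\zeta_i\rangle W^N(a)]\big|\le\|\zeta_i\|\big(1+\sqrt N\|\beta\|\big).
\]
Average over $i$ and use (\ref{proj}) to obtain
\[
\Big\langle\ell,\Big[(V_N)_{s,t}-\bU_{s,t}\big(\tG_{s,t}+\Lambda^{s,t}(\bU+V_N)_{s,t}\big)\Big]a\Big\rangle=O(N^{-1/2}).
\]
In the limit, this is (\ref{comp}) for the pair $(\bU,V)$.
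\end{proof}

For the upper bound, we first show that windows which are not masked carry signals of arbitrarily small energy with arbitrarily small noise.

\begin{lemma}\label{le:signal}
Suppose (H3) holds. Let $(s_j,t_j)$ be finitely many windows, none of them masked, and let $\delta>0$. Then there are $v_j\in\cS\cap H_{s_j,T}$ and $\ell_j\in H_{0,t_j}$ such that, for all $j$ and $k$,
\[
|v_j|\le\delta,\qquad |\Sigma^*\ell_j|\le\delta,\qquad \big|\langle\ell_j,\Gamma v_k\rangle-1_{\{j=k\}}\big|\le\delta .
\]
\end{lemma}
\begin{proof}
Consider first a single window $(s,t)$. Choose $v\in H_{s,t}$ with $|v|=\delta/2$ and $\Gamma_{s,t}v\notin\Sigma_{s,t}H$. Then $p_{0,t}\Gamma v\notin p_{0,t}\Sigma H$, because by (H3)(a) any preimage would vanish on $(0,s)$.

A vector $z$ lies in the range of a bounded operator $X$ if $|\langle\ell,z\rangle|\le\mathrm{const}\,|X^*\ell|$ for all $\ell$. Hence there is $\ell\in H_{0,t}$ with $\langle\ell,\Gamma v\rangle=1$ and $|\Sigma^*\ell|\le\delta$. By (H3)(c), we may approximate and rescale $v$ so that $v\in\cS\cap H_{s,T}$, $|v|\le\delta$, and still $\langle\ell,\Gamma v\rangle=1$.

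For several windows, make this choice successively, with tolerances $\delta_j\le\delta$. For $k<j$ write $\Gamma v_k=\Sigma z_k$. Then
\[
|\langle\ell_j,\Gamma v_k\rangle|\le\delta_j|z_k|,\qquad |\langle\ell_k,\Gamma v_j\rangle|\le\delta_j|\Gamma^*\ell_k| .
\]
Both are at most $\delta$ if $\delta_j$ is small enough.
\end{proof}

\begin{lemma}\label{le:impl}
Suppose (H3) and (H4) hold, and fix $N\ge2$. Every Gaussian profile (\ref{gauss}) with $(U,V)$ compatible is a mean square limit of profiles generated by affine rules.
\end{lemma}
\begin{proof}
In view of (\ref{affine}), we may take $m=0$. Let $\cR_h\subset\cR$ be the span of all $w\otimes\ell$ with $\ell\in H_{0,s}$, $w\in H_{t,T}$ and $t-s>h$. Both $\cR$ and $\cR_h$ are stable under left and right multiplication by causal operators. We first give the players extra information delayed by more than $h$, and then replace it by signals.

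\emph{Step 1: a representation of $u$.} The observations generated by $u$ are
\[
y_i=\Sigma\dW_i+\Upsilon\dW^N,\qquad \Upsilon=\Sigma\tG+\Gamma(U+V).
\]
We claim that there are $\Phi_n\in\cR$ and $\Psi_n,\Psi_n'\in\cR_h$ such that
\begin{equation}\label{repr}
r_i^n:=\Phi_ny_i+\Psi_nZ_i+\Psi_n'Z^N-u_i\to0\quad\text{in }\cL,
\end{equation}
with $\Phi_n=0$ if $h=0$.

Let $\delta=T/n$, with $\delta<h$ if $h>0$. Put $w_k=\delta^{-1}1_{((k-1)\delta,k\delta)}$. As $n\to\infty$,
\begin{equation}\label{steps}
\sum_{k=1}^{n-2}\langle w_k,u_i\rangle1_{((k+1)\delta,(k+2)\delta)}\to u_i\quad\text{in }\cL .
\end{equation}
Fix $k$ and put $t=k\delta$. Let $s=\max(0,t-h+\delta/2)$ if $h>0$, and $s=t$ if $h=0$. For $\ell\in H_{s,t}$, compare
\[
\langle w_k,u_i\rangle=W_i(U^*w_k)+W^N(V^*w_k),\qquad \langle\ell,y_i\rangle=W_i(\Sigma^*\ell)+W^N(\Upsilon^*\ell).
\]
All four integrands vanish after $t$. If $h>0$, the window $(s,t)$ is masked, $V_{s,t}=U_{s,t}\Theta^{s,t}$ and $\Upsilon_{s,t}=\Sigma_{s,t}\Theta^{s,t}$. Choose $\ell$ so that $\Sigma_{s,t}^*\ell$ is close to $U_{s,t}^*w_k$. Then both pairs of integrands are as close as we wish on $(s,t)$. If $h=0$, take $\ell=0$.

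Since $\Sigma^*H_{0,s}$ is dense in $H_{0,s}$, the remaining difference on $(0,s)$ can be approximated by $\langle\ell',Z_i\rangle+\langle\ell'',Z^N\rangle$ with $\ell',\ell''\in H_{0,s}$. The $k$th term of (\ref{steps}) starts at time $t+\delta$, and either $s=0$ or $t+\delta-s>h$. This proves (\ref{repr}).

\emph{Step 2: closing the loop.} For $\Phi\in\cR$ and $\Psi,\Psi'\in\cR_h$, let $\widetilde u$ be the unique solution of
\begin{equation}\label{loop}
\widetilde u_i=\Phi\widetilde y_i+\Psi Z_i+\Psi'Z^N,\qquad \widetilde y_i=Z_i+GZ^N+\Gamma\widetilde u^N .
\end{equation}
We show that $\widetilde u$ can be made arbitrarily close to $u$. If $h=0$, this is (\ref{repr}). Let $h>0$. Since
\[
r_1^n-r_2^n=(\Phi_n\Sigma+\Psi_n\Sigma-U)(\dW_1-\dW_2),
\]
we have $\Phi_n\Sigma+\Psi_n\Sigma\to U$ in $\cK$. On a window shorter than $h$ we have $(\Psi_n)_{s,t}=0$, and so
\[
(\Phi_n\Gamma)_{s,t}=(\Phi_n\Sigma)_{s,t}\Lambda^{s,t}\to U_{s,t}\Lambda^{s,t}\quad\text{in }\cK .
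\]
Hence the inverses of $I-(\Phi_n\Gamma)_{s,t}$ are bounded uniformly in $n$.

Divide $(0,T)$ into $J$ consecutive windows shorter than $h$. Let $p_k$ be the projection for the $k$th window, and $p_{<k}=\sum_{l<k}p_l$. Take $\Phi=\sum_kp_k\Phi_{n_k}$, and define $\Psi$ and $\Psi'$ in the same way. Then $\Delta_i=\widetilde u_i-u_i$ satisfies
\[
p_k\Delta_i=p_kr_i^{n_k}+p_k\Phi_{n_k}\Gamma p_{<k}\Delta^N+p_k\Phi_{n_k}\Gamma p_k\Delta^N .
\]
Average over $i$, solve for $p_k\Delta^N$, and substitute back. This gives
\[
\|p_k\Delta\|_N\le c_2\big(\|r^{n_k}\|_N+\|\Phi_{n_k}\Gamma\|\,\|p_{<k}\Delta\|_N\big),
\]
where $c_2$ does not depend on $n_1,\dots,n_J$. Note that $p_{<k}\Delta$ depends only on $n_1,\dots,n_{k-1}$. By induction on $k$, we can therefore make $\|p_{<k+1}\Delta\|_N$ arbitrarily small: choose $n_k$ first, and then $n_1,\dots,n_{k-1}$.

\emph{Step 3: removing the noises from the rule.} From (\ref{loop}),
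\[
Z^N=(I+G)^{-1}(\widetilde y^N-\Gamma\widetilde u^N),\qquad Z_i=\widetilde y_i-\widetilde y^N+Z^N .
\]
Thus $\widetilde u_i=(\Phi+\Psi)\widetilde y_i+\Xi_1\widetilde y^N+\Xi_2\widetilde u^N$ with $\Xi_1,\Xi_2\in\cR_h$. Averaging gives $\widetilde u^N=(I-\Xi_2)^{-1}(\Phi+\Psi+\Xi_1)\widetilde y^N$. After renaming $\Phi+\Psi$ as $\Phi$, we arrive at
\begin{equation}\label{share}
\widetilde u_i=\Phi\widetilde y_i+\Xi\widetilde y^N,\qquad \Phi\in\cR,\qquad \Xi=\sum_jw_j\otimes a_j .
\end{equation}
Here the sum is finite, $a_j\in H_{0,s_j}$, $w_j\in H_{t_j,T}$ and $t_j-s_j>h$.

The operator $I-(\Phi+\Xi)\Gamma$ is invertible. So (\ref{share}) has a unique solution, which depends continuously on $\Phi$ and $\Xi$. Adding terms $r_i$ to its right side changes the solution by $O(\|r\|_N)$. By (H3)(c), we may therefore assume that $\cS$ contains every $w_j$ and the range of $\Phi$.

\emph{Step 4: signaling.} Keep $\Phi$ and $\Xi$ fixed. By (H4), the windows $(s_j,t_j)$ are not masked. Take $v_j,\ell_j$ from Lemma \ref{le:signal} with a new small $\delta$, and consider the affine rule
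\[
u_i'=\Phi y_i'+\sum_j\langle a_j,y_i'\rangle v_j+\sum_j\langle\ell_j,y_i'\rangle w_j,
\]
where $y'$ denotes the observations generated by $u'$. Each player sends the number $\langle a_j,y_i'\rangle$ on the waveform $v_j$, and reads the average of these numbers with $\ell_j$. By (\ref{obs}), the reading error $\nu_{ij}=\langle\ell_j,y_i'\rangle-\langle a_j,y'^N\rangle$ satisfies
\begin{align*}
\nu_{ij}={}&W_i(\Sigma^*\ell_j)+W^N(\tG^*\Sigma^*\ell_j)+\langle\ell_j,\Gamma\Phi y'^N\rangle\\
&+\sum_k\big(\langle\ell_j,\Gamma v_k\rangle-1_{\{j=k\}}\big)\langle a_k,y'^N\rangle
+\sum_k\langle\ell_j,\Gamma w_k\rangle\Big(\langle a_k,y'^N\rangle+\frac1N\sum_l\nu_{lk}\Big).
\end{align*}
For each fixed $w\in\cS$ we have $\langle\ell_j,\Gamma w\rangle=O(\delta)$, and $\Phi$ has finite rank. So the finite number $\nu=\max_{i,j}\|\nu_{ij}\|$ satisfies $\nu\le O(\delta)(1+\|y'\|_N+\nu)$. For small $\delta$, this gives $\nu\le O(\delta)(1+\|y'\|_N)$.

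Now $u'$ solves (\ref{share}) with the added terms $r_i=\sum_j(\langle a_j,y_i'\rangle v_j+\nu_{ij}w_j)$. Consequently,
\[
\|u'-\widetilde u\|_N\le O(\delta)(1+\|y'\|_N)\le O(\delta)(1+\|u'-\widetilde u\|_N).
\]
Hence $u'\to\widetilde u$ as $\delta\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Suppose (H1)--(H4) hold, and let $\kappa\in[0,\infty]$ be given by (\ref{q}) and (\ref{kappa}).

(i) We have $\displaystyle\lim_{N\to\infty}N\epsilon_N^*=\kappa$.

(ii) If the lag is zero, then $\epsilon_N^*=0$ for all $N\ge N_0$, with $N_0$ as in Lemma \ref{le:stab}. That is, for each such $N$ and every $\epsilon>0$, there is a decentralized $\epsilon$-Nash equilibrium.

Both statements remain true if the infimum defining $\epsilon_N^*$ is restricted to affine rules, or extended to all profiles satisfying (\ref{adapted}).
\end{theorem}
\begin{proof}
Lemma \ref{le:lower} gives $\liminf N\epsilon_N^*\ge\kappa$ for the largest of the three classes. Let $V\in\cV$. By Lemma \ref{le:impl} and the continuity of $\cE$, the infimum over affine rules is at most $\cE(u^V)$, for every $N$. Theorem \ref{th:rate} then gives $\limsup N\epsilon_N^*\le q(V)$ for the smallest class. This proves (i).

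If $h=0$, every pair is compatible. So Lemma \ref{le:impl} applies to the exact equilibrium of Lemma \ref{le:stab}, and (ii) follows from the continuity of $\cE$.
\end{proof}

\section{Some special cases}

\subsection{Stochastic differential equations, with or without delay}

Suppose first that the whole window $(0,T)$ is masked, and write $\Gamma=\Sigma\Lambda$. Then $\Lambda^{s,t}=\Lambda_{s,t}$, and (\ref{comp}) on $(0,T)$ implies (\ref{comp}) on every window. So $h=T$, and $\cV$ consists of the single kernel
\begin{equation}\label{V0}
V_0=(I-\bU\Lambda)^{-1}\bU(\tG+\Lambda\bU).
\end{equation}
Now consider
\begin{equation}\label{sde}
dx_i(t)=\big[b_0(t)x_i(t)+b_1(t)x_i(t-\tau_1)+f(t)x^N(t)+c(t)u_i(t-\tau_2)\big]dt+\sigma(t)dW_i(t),
\end{equation}
with $\tau_1,\tau_2\ge0$ and bounded deterministic initial data common to all players. In integrated form, this is a case of (\ref{state}).

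\begin{theorem}
Suppose that the coefficients of (\ref{sde}) and $1/\sigma$ are bounded, and that (H2) holds. Let $X$ be multiplication by $f/\sigma$. Then $N\epsilon_N^*\to q(V_0)$, where $V_0$ is given by (\ref{V0}) with $\tG=XQ\Sigma$ and $\Lambda=XQC$.
\end{theorem}
\begin{proof}
Condition (H3)(a) is clear. Since $F=\Sigma X$, we have $G\Sigma=\Sigma\tG$, $\Gamma=\Sigma\Lambda$ and $\cS=H$. Apply Theorem \ref{th:main}.
\end{proof}

\subsection{Convolution kernels}

\begin{theorem}\label{th:conv}
Suppose that $b,f,c,\sigma$ are functions of $t-s$ belonging to $L^2(0,T)$, and that $\sigma$ does not vanish almost everywhere on any interval $(0,r)$. Then (H3) and (H4) hold, with $\tG=G$ and
\[
h=\sup\big\{t\in[0,T]:(FC)_{0,t}H\subset\Sigma_{0,t}H\big\}.
\]
Consequently, Theorem \ref{th:main} applies whenever (H2) holds.
\end{theorem}
\begin{proof}
Titchmarsh's theorem \cite{Ti} states that if $\sigma*g=0$ on $(0,t)$, then $\sigma=0$ on $(0,t_1)$ and $g=0$ on $(0,t_2)$ for some $t_1,t_2\ge0$ with $t_1+t_2\ge t$. This gives (a). Convolution operators commute, which gives (b) and $\Sigma H_{t,T}\subset\cS\cap H_{t,T}$. By time reversal and (a), $\Sigma_{t,T}^*$ is injective on $H_{t,T}$. So $\Sigma H_{t,T}$ is dense in $H_{t,T}$, which gives (c).

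Since $\Gamma=FCQ$ and $Q_{s,t}$ is invertible on $H_{s,t}$, we have $\Gamma_{s,t}H=(FC)_{s,t}H$. By translation, being masked depends only on the length of the window. Compressing the identity $\Gamma_{s,t}=\Sigma_{s,t}\Lambda^{s,t}$ shows that subwindows of masked windows are masked. This gives (H4).
\end{proof}

Let $b$ be any convolution kernel as in Theorem \ref{th:conv}, and let
\begin{equation}\label{power}
\begin{gathered}
c(t,s)=c_0(t-s)^{\alpha_c-1},\qquad \sigma(t,s)=\sigma_0(t-s)^{\alpha_\sigma-1},\\
f(t,s)=f_0(t-s-\tau)^{\alpha_f-1}1_{\{t-s>\tau\}} .
\end{gathered}
\end{equation}
Here $c_0f_0\sigma_0\ne0$, the orders $\alpha_c,\alpha_f,\alpha_\sigma$ exceed $1/2$, and $\tau\in[0,T)$ is a delay in the interaction.

\begin{theorem}\label{th:power}
For the kernels (\ref{power}), the lag is $h=T$ if $\alpha_\sigma\le\alpha_c+\alpha_f$, and $h=\tau$ otherwise. Suppose moreover that (H2) holds and $\gamma\ne0$.

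(i) If $\alpha_\sigma>\alpha_c+\alpha_f$ and $\tau=0$, then $\epsilon_N^*=0$ for all large $N$.

(ii) In all other cases, $\epsilon_N^*\sim\kappa/N$ with $0<\kappa<\infty$.
\end{theorem}
\begin{proof}
The Riemann--Liouville integrals $\mathcal I^\alpha$, $\alpha>0$, are compact and injective on each $L^2(0,t)$, and $\mathcal I^\alpha\mathcal I^{\alpha'}=\mathcal I^{\alpha+\alpha'}$. Up to nonzero constants, $\Sigma$ is $\mathcal I^{\alpha_\sigma}$, and $FC$ is $\mathcal I^{\alpha_c+\alpha_f}$ composed with the shift by $\tau$.

If $\alpha_\sigma\le\alpha_c+\alpha_f$, it follows that $(0,T)$ is masked, so $h=T$ and $\cV=\{V_0\}$. Let $\alpha:=\alpha_\sigma-\alpha_c-\alpha_f>0$. On windows of length at most $\tau$ we have $G_{s,t}=\Gamma_{s,t}=0$. If $(0,t)$ were masked for some $t>\tau$, the range of the compact operator $\mathcal I^\alpha$ on $L^2(0,t)$ would contain $L^2(\tau,t)$. This is impossible. Hence $h=\tau$, and $\cV$ consists of the kernels vanishing on $\{t-s<\tau\}$.

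In all cases $\kappa<\infty$. By Theorem \ref{th:main}, it remains to show that $\kappa>0$ when $h>0$. By Lemma \ref{le:stab}, $q$ is coercive, so it has a minimizer $V$ on $\cV$. Let $s\uparrow T$ and put $\delta=(T-s)^{\alpha_c+\alpha_\sigma}$. By scaling, both $\|C_{s,T}\|\,\|\Sigma_{s,T}\|_2$ and $\|\pi(C_{s,T}^*\Sigma_{s,T})\|_2$ are positive constants times $\delta$. Also, $\|X_{s,T}\|\to0$ for $X\in\cK$, and $P-I$ and $D+\gamma I$ belong to $\cK$.

Compressing the equation for $\bU$ to $(s,T)$, and pairing it with $\bU_{s,T}$, gives
\[
\|\bU_{s,T}\|_2\le R^{-1}\|K_{s,T}^*(P\Sigma)_{s,T}\|_2=O(\delta).
\]
Therefore $\rho_{s,T}=-\gamma\pi(C_{s,T}^*\Sigma_{s,T})+o(\delta)$ in $\cK$. On the other hand, $\Lambda^{s,T}$ stays bounded, so (\ref{comp}) gives
\[
V_{s,T}=(I-\bU_{s,T}\Lambda^{s,T})^{-1}\bU_{s,T}(G_{s,T}+\Lambda^{s,T}\bU_{s,T})=o(\delta).
\]
Thus $(\cM V+\rho)_{s,T}\ne0$ for $s$ near $T$, and $\kappa=q(V)>0$.
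\end{proof}

\subsection{Tracking the average with feedback rules held fixed}

Call an affine rule a \emph{feedback $\epsilon$-Nash equilibrium} if no player can gain more than $\epsilon$ by switching to a control in $\cL$, while the others continue to apply the rule to their own states. The rules of Lemma \ref{le:impl} need not have this property, since their signals are cheap to forge. We repair this with a second round of costly messages, which makes lying unprofitable.

\begin{theorem}\label{th:feedback}
Consider the kernels (\ref{power}) with $\tau=0$ and $\alpha_\sigma>\alpha_c+\alpha_f$, and let $\gamma=1$. For all $R,T>0$, every $N\ge2$ and every $\epsilon>0$, some affine rule is a feedback $\epsilon$-Nash equilibrium.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction.} We have $\Sigma=\Gamma E$, where $E$ is a constant multiple of $(I-B-F)\mathcal I^{\alpha_\sigma-\alpha_c-\alpha_f}$. So $E$ is compact and causal. Both $\Gamma$ and $E$ have the injectivity property in (H3)(a). Their adjoints therefore map $H_{0,t}$ onto dense subspaces of $H_{0,t}$. Hence $\cR\Gamma$ and $\cR E$ are dense in $\cK$.

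For a rule (\ref{affine}), put $\Psi=\Phi\Gamma$, so that $\Phi\Sigma=\Psi E$. Since $\gamma=1$, we have $D=-P$ and $L=-K$, and
\begin{gather*}
u_i-u^N=\Psi E(\dW_i-\dW^N),\qquad u^N=m+(I-\Psi)^{-1}\Psi E(I+G)\dW^N,\\
e_i=-\eta+(K\Psi E+P\Sigma)(\dW_i-\dW^N).
\end{gather*}
Let $z=1-1/N$. Suppose that player $i$ adds $v$ to her control while the others keep the rule. The change $\Delta$ of $u^N$ solves $\Delta=v/N+z\Psi\Delta$. So $e_i$ changes by $\widetilde Kv$, where
\[
\widetilde K=K-N^{-1}K(I-z\Psi)^{-1}.
\]
As in Lemma \ref{le:grad}, her gain is at most $R^{-1}\|Ru_i+\Pi\widetilde K^*e_i\|^2$. Take $m=R^{-1}\widetilde K^*\eta$. Then
\[
Ru_i+\Pi\widetilde K^*e_i=RX_1(I+G)\dW^N+X_2(\dW_i-\dW^N),
\]
where
\[
X_1=(I-\Psi)^{-1}\Psi E,\qquad X_2=R\Psi E+\pi\big(\widetilde K^*(K\Psi E+P\Sigma)\big).
\]
These kernels depend continuously on $\Psi\in\cK$, and $\cR\Gamma$ is dense. It therefore suffices to find $\Psi\in\cK$ with $\|X_1\|_2$ and $\|X_2\|_2$ arbitrarily small.

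\emph{Step 2: construction.} The affine map $r(U)=RU+z\pi(K^*(KU+P\Sigma))$ has a zero in $\cK$, because its linear part is self-adjoint and at least $R$. Divide $(0,T)$ into equal intervals $I_1,\dots,I_n$. Consider kernels $\Psi_0$ that are constant on each $I_k\times I_l$ and vanish unless $l\le k-2$. As $n$ varies, they are dense in $\cK$. So we can fix $n$ and $\Psi_0$ such that $U=\Psi_0E$ makes $\|r(U)\|_2$ as small as we wish.

For $2\le k\le n$, let $w_k$ be the normalized indicator of $I_k$, and let $H'$ be the span of the $w_k$. Let $v_k^1$ and $v_k^2$ be sine waves of unit norm with $\omega$ full periods, supported on the first and second half of $I_{k-1}$ respectively. Put
\[
J_j=\sum_{k=2}^nv_k^j\otimes w_k,\qquad j=1,2 .
\]
The operators $J_j$ are isometric on $H'$, and the spaces $H'$, $J_1H$, $J_2H$ are mutually orthogonal. The ranges of $\Psi_0$ and $J_j^*$ lie in $H'$, and $\Psi_0J_j=0$.

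Let $\lambda=(N-1)^{-1/2}$ and $Y=I+\lambda J_2$. For $\theta>0$, define
\begin{equation}\label{mech}
\Psi=(Y+\theta J_1)\Psi_0-\theta^{-1}YJ_1^*-(z\lambda)^{-1}J_2^* .
\end{equation}
This operator has finite rank and is strictly block lower triangular for the $2n$ half intervals. So $\Psi\in\cK$ and $\Psi^{2n}=0$. Its norm is bounded uniformly in $\omega$, and hence so are the norms of $(I-\Psi)^{-1}$ and $(I-z\Psi)^{-1}$. The relations above give
\begin{align}
(I-\Psi)\theta J_1\Psi_0&=(Y+\theta J_1)\Psi_0,\label{id1}\\
(I-\lambda^{-1}J_2^*)(I-z\Psi)&=I-z(\lambda J_2+\theta J_1)\Psi_0+z\lambda\theta^{-1}J_2J_1^* .\label{id2}
\end{align}
For (\ref{id2}), note that $I-\lambda^{-1}J_2^*$ is the identity on $H'$ and on $J_1H$, and maps $Yw$ to $\lambda J_2w$ for $w\in H'$.

\emph{Step 3: the limit $\omega\to\infty$.} The sine waves tend weakly to zero, and $K$ and $E$ are compact. So $KJ_j$ and $J_j^*E$ are $o(1)$ in Hilbert--Schmidt norm. It follows that
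\[
\Psi E=(Y+\theta J_1)U+o(1),\qquad K\Psi E=KU+o(1).
\]
By (\ref{id1}), $X_1=\theta J_1U+o(1)$. By (\ref{id2}), $K(I-z\Psi)^{-1}=K(I-\lambda^{-1}J_2^*)+o(1)$. Since $(N\lambda)^{-1}=z\lambda$, this gives $\widetilde K^*=zYK^*+o(1)$.

Finally, $YU\in\cK$. Also, $\pi(YX)=\pi(Y\pi X)$ for every Hilbert--Schmidt $X$, because $Y^*$ is causal. Hence
\[
X_2=\pi\big(Yr(U)\big)+R\theta J_1U+o(1).
\]
We have $\|Y\|\le2$ and $\|J_1\|\le1$. Choose first $\Psi_0$, then $\theta$ small, and then $\omega$ large. This makes $X_1$ and $X_2$ arbitrarily small.
\end{proof}

\begin{remark}
In (\ref{mech}), each player first announces her intended move on $J_1$, with small amplitude $\theta$. On $J_2$ she then sends $\lambda$ times the difference between that move and the announced average. To leading order, a deviator influences the moves of the others only through her second message, and she pays for it through the term $Ru_i^2$. The choice $\lambda^2=1/(N-1)$ makes the prescribed message optimal in the limit.
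\end{remark}

\section{Concluding remark}

Under (H1)--(H4), we have determined the limit of $N\epsilon_N^*$, and shown that $\epsilon_N^*$ vanishes for large fixed $N$ when the lag is zero. We do not claim that this zero infimum is attained. The rules we construct use increasingly large gains and rely on exact observation of the player's own state.

Several questions remain open. One is whether the lower bound holds without (H2). Another is whether Theorem \ref{th:feedback} extends to $\gamma\ne1$. We have also not proved a lower bound for the notion in which feedback rules are held fixed. Finally, our arguments use additive noise and linear dynamics, so they do not cover the models of \cite{FMP,Fo}.

\end{document}
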